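# The Price of Discrete Dosing in Adversarial Dual-Objective Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi Reachability (HJR) can now solve the reach-always-avoid and reach-reach tasks against an adversary, and it has been proposed for designing drug regimens. The computed values assume a freely adjustable infusion rate. We ask how much is lost when a single drug must be given in at most $N$ on-off doses, whose times and lengths may be chosen by feedback. For linear dynamics of relative degree $k$, Lipschitz objectives, and a disturbance ball of radius $\varepsilon$, we show that the loss is $O(N^{-k}+\varepsilon/N)$ and that neither term can be improved. An arbitrarily weak adversary can therefore lower the order from $k$ to one. For a class of linear problems with two cumulative objectives, we find the value in closed form and, in nondegenerate cases, the exact constant of the $1/N$ term. Finally, we treat the nonlinear pharmacokinetic model of Hirsch, Sharpless, and Herbert. For a suitable initial condition, horizon, and thresholds, one dose is optimal without the adversary, while the loss is $\Theta(1/N)$ for every $0<\varepsilon\le 1/2$.

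## I. INTRODUCTION

Hamilton-Jacobi Reachability (HJR) treats a safety or goal-reaching task as a game between a controller and a disturbance [2], [3]. The value of the game is the margin that the controller can guarantee.

Two dual-objective tasks were studied without an adversary in [4]. In reach-always-avoid (RAA), a target must be reached and an obstacle avoided over the whole horizon. In reach-reach (RR), two targets must both be visited. Hirsch, Sharpless, and Herbert [1] proved that both values decompose exactly into standard HJR values when an adversary is present, and they applied this to drug dosing. Broader decompositions followed in [5], [6]. These results optimize over all measurable controls. The authors of [1] point out that a continuous regimen must still be converted into a discrete one, and they leave that step aside.

With one player, the cost of this step is well understood. Sum-up rounding gives an on-off control with first-order error [7]. Higher orders are available for linear dynamics, for instance by matching moments of the control [8], [9]. Asymptotically optimal sampling grids for bilinear systems were recently studied in [10]. One might thus expect discrete dosing to be nearly free when the drug passes through several compartments before it acts.

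We show that this expectation fails when an adversary meets two objectives. The disturbance that is worst for toxicity need not be the one that is worst for the combined task. The adversary can threaten the first while playing the second. The controller may then never dose ahead of the ideal regimen, so its rounding errors cannot cancel. To our knowledge, neither this loss of order nor its constant has been established before.

Several ingredients are classical. The adversary's switch between two strategies is the device used in the proofs of [1]. Our optimal play follows an equivocal arc in the sense of Isaacs [11]. Our delayed auxiliary game is in the spirit of control with a guide [12]. The square root in our constant reflects the same balance as in lot sizing [13].

**Contributions:** (i) we bound the loss from discrete dosing in terms of both the number of doses and the adversary's strength, (ii) we compute its exact asymptotics for a class of linear dual-objective games and deduce that our bound for linear systems is sharp, and (iii) we prove a first-order lower bound for the pharmacokinetic dynamics of [1].

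**Structure:** Section II fixes the setting, and Section III defines the $N$-dose problem. Section IV states the general results, and Section V applies them to two dosing models. Proofs are in the appendix.

## II. HJR SETUP AND BACKGROUND

**Notation.** We write $|\cdot|$ for the Euclidean norm and $z_+=\max\{z,0\}$. Integrals without limits run over $[0,T]$. Signals that agree almost everywhere are identified.

### A. Setup

Fix a horizon $T$ and an initial state. The dynamics are

$$\dot x=f(x)+M(\tau)Bu+E(x)d, \tag{1}$$

where $x,B\in\mathbb R^n$ and $M(\tau)$ is the largest supply rate permitted at time $\tau$.

**Assumption 1.** The maps $f$ and $E$ are locally Lipschitz with at most linear growth. The function $M$ is continuous and nonnegative. The target and obstacle functions $r,r_1,r_2,q:\mathbb R^n\to\mathbb R$ are locally Lipschitz.

**Assumption 2.** The inputs satisfy $u\in[0,1]$ and $|d|\le\varepsilon$, where $0\le\varepsilon\le1$.

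Let $\mathbb U$ and $\mathbb D$ be the sets of measurable control and disturbance signals.

**Definition 1** (Non-anticipativity [14]). A map between signal spaces is *non-anticipative* if, for every $s$, inputs that agree on $[0,s)$ have outputs that agree on $[0,s)$.

Let $\Sigma$ be the set of non-anticipative maps $\sigma:\mathbb U\to\mathbb D$.

### B. The dual-objective payoffs and values

For the trajectory $x$ generated by $(u,d)$, set

$$J^{\rm RAA}(u,d)=\min\Big\{\max_\tau r(x(\tau)),\ \min_\tau q(x(\tau))\Big\},$$

$$J^{\rm RR}(u,d)=\min\Big\{\max_\tau r_1(x(\tau)),\ \max_\tau r_2(x(\tau))\Big\}.$$

With $J$ denoting either payoff, the value is

$$V=\inf_{\sigma\in\Sigma}\ \sup_{u\in\mathbb U}J(u,\sigma[u]). \tag{2}$$

This is the number computed by the decompositions of [1]. For RAA, one first solves for the avoid value function $V_{\rm A}[q]$, and then solves a reach-avoid problem with target $\min\{r,V_{\rm A}[q]\}$.

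## III. DISCRETE REGIMENS: THE $N$-DOSE PROBLEM

### A. Regimens and values

**Definition 2.** Let $\mathbb U_N$ consist of the indicator functions of unions of at most $N$ intervals. We call these intervals *doses* and the complementary intervals *pauses*. The $N$-dose value $V_N$ is given by (2) with $\mathbb U_N$ in place of $\mathbb U$.

Clearly $V_1\le V_2\le\dots\le V$. The controller may monitor the state continuously and adapt the start and length of every dose. Lower bounds on $V-V_N$ therefore also apply to on-off regimens with a fixed schedule, a fixed dose size, or limited monitoring.

### B. Why the adversary matters

The following informal discussion is made precise in Section V-B.

**Counter-Example.** Let efficacy be $\int a\,(u+d_1)$ and toxicity be $\int b\,(u+d_2)$, with $a,b>0$ and $a/b$ decreasing. Early drug is then the best use of the toxicity budget. If $d$ is known, the controller spends the whole budget on one initial dose.

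Against an adversary, it must reserve enough budget to survive $d=(0,\varepsilon)$. After the initial dose, however, the adversary's best play is $d=\varepsilon(-1,1)/\sqrt2$, which also attacks efficacy. This gradually releases the reserve, and the optimal controller spends it through the infusion $u=(1-1/\sqrt2)\varepsilon$.

An on-off regimen could match this infusion to high order by running alternately ahead of it and behind it. But if it runs ahead, the adversary switches to $(0,\varepsilon)$ and the budget is exceeded. The regimen must always lag, and the lag is a nonnegative sawtooth with area of order $\varepsilon/N$.

## IV. THEORETICAL RESULTS

We begin with upper bounds. Call a problem *linear of relative degree at least $k$* if $f(x)=Ax+f_0$, $E$ is constant, and both objective functions are invariant under translations by $\operatorname{span}\{B,AB,\dots,A^{k-2}B\}$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for both tasks, with $K$ independent of $N$ and $\varepsilon$.*

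*(i) $V-V_N\le K/N$.*

*(ii) If $f$ is $C^2$ and both objective functions are invariant under translations along $B$, then $V-V_N\le K(N^{-2}+\varepsilon/N)$.*

*(iii) If the problem is linear of relative degree at least $k$, then $V-V_N\le K(N^{-k}+\varepsilon/N)$.*

*Proof.* Deferred to the appendix.

High-order rounding needs the ideal control one step in advance. The controller obtains this preview by responding to a delayed copy of the disturbance, and $\varepsilon/N$ is the cost of the delay. To show that no other method avoids this cost, we solve a class of games exactly.

**Assumption 3.** For all $(u,d)$ we have $J=\min\{y_1,y_2\}$, where

$$y_1=r_0+\int(au+e_1\cdot d),\qquad y_2=q_0+\int(-bu+e_2\cdot d), \tag{3}$$

and $a,b,e_1,e_2$ are continuous on $[0,T]$. Moreover, $a=\rho b$ for a nonnegative, strictly decreasing $\rho\in C^1([0,T])$, and $2\varepsilon|e_2|<b$ on $[0,T)$.

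The form (3) holds for linear dynamics with affine, cumulative objectives. For RAA, this means that $r$ never falls and $q$ never rises along a trajectory. For RR, it means that neither $r_1$ nor $r_2$ falls. The last condition says that full dosing affects the second objective more than the disturbance can.

Taken separately, the two objectives have values

$$W_1=r_0+\int(a-\varepsilon|e_1|),\qquad W_2=q_0-\varepsilon\int|e_2|,$$

attained by $u\equiv1$ and $u\equiv0$. For $s\in[0,T]$, put $p_s(\tau)=\min\{\rho(s),\rho(\tau)\}$ and $v_s=e_1+p_se_2$, and define

$$\Lambda(s)=\frac{r_0+\rho(s)W_2+\int\big(a-p_sb+\varepsilon p_s|e_2|-\varepsilon|v_s|\big)}{1+\rho(s)}. \tag{4}$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) $V=\min\{W_1,W_2,\min_s\Lambda(s)\}$. Against any fixed, known $d$, a single dose is optimal.*

*(b) Suppose also that $\varepsilon>0$, that $\min\Lambda<\min\{W_1,W_2\}$, and that $e_1(\tau),e_2(\tau)$ are linearly independent for almost every $\tau$. Let $\vartheta$ be the angle between $e_2$ and $e_1+\rho e_2$, and set*

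$$u^*=\varepsilon|e_2|(1-\cos\vartheta)/b. \tag{5}$$

*Then every minimizer $s^*$ of $\Lambda$ lies in $(0,T)$, and*

$$\liminf_{N\to\infty}N(V-V_N)\ \ge\ \frac{1}{2(1+\rho(s^*))}\left(\int_{s^*}^T\sqrt{|\rho'|\,b\,u^*(1-u^*)}\right)^2>0. \tag{6}$$

*If the minimizer is unique, then $N(V-V_N)$ converges to this constant.*

*Proof.* Deferred to the appendix.

Along the optimal play, the controller gives a loading dose on $[0,s^*]$ and then the maintenance infusion (5). The angle $\vartheta$ measures the disagreement between the adversary's threat and its actual play. Both features of the setting of [1] are needed: if either the adversary or one objective is removed, one dose loses nothing.

**Corollary 1.** *Neither term in Theorem 1(iii) can be improved. For each $k\ge2$, there are constants $c_0,\varepsilon_0>0$ and two linear RAA problems of relative degree at least $k$ with the following properties.*

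*(a) In the first, $V_1=V$ when $\varepsilon=0$, while $V-V_N\ge c_0\varepsilon/N$ for all $N\ge1$ and $\varepsilon\le\varepsilon_0$.*

*(b) In the second, $V-V_N\ge c_0N^{-k}$ for all $N\ge1$ and all $\varepsilon$.*

*Proof.* Deferred to the appendix.

## V. APPLICATIONS TO OPTIMAL DOSING

### A. Example 1: The blood-kidney model

The pharmacokinetic model of [1] is

$$\dot x_1=Mu-\mu_1\phi_1(x_1),\qquad \dot x_2=\mu_1\phi_1(x_1)-\mu_2\phi_2(x_2),\qquad \dot x_3=x_1, \tag{7}$$

with $\mu=(1,1)+d$. The states are the blood concentration, the kidney concentration, and the cumulative exposure. The RAA objectives are $r=x_3-\theta_{\rm ther}$ and $q=\theta_{\rm tox}-x_2$. We keep the published kinetics

$$\phi_1(\xi)=\frac{0.2\,\xi}{\xi+0.1},\qquad \phi_2(\xi)=\frac{\xi}{\xi+10},$$

modified smoothly at negative concentrations, which never occur. We start five time units into the published schedule, so $M$ equals $1$ on $[0,1]$, falls linearly on $[1,3]$, and vanishes afterward. The initial state is $(2.5,0,0)$.

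**Theorem 3.** *In this setting, let $T\ge30$ and $0\le\varepsilon\le1/2$. There are $\Theta,\theta>0$ such that, for every $c\in\mathbb R$, the thresholds $\theta_{\rm ther}=\Theta-c$ and $\theta_{\rm tox}=\theta+c$ give $V=c$. If $\varepsilon=0$, then $V_1=V$. If $\varepsilon>0$, there is $c_0>0$, independent of $c$, such that for all $N\ge1$,*

$$c_0/N\ \le\ V-V_N\ \le\ K(N^{-2}+\varepsilon/N).$$

*Proof.* Deferred to the appendix.

Thus a treatment that HJR certifies with margin $c>0$ can require at least $c_0/c$ doses. The initial condition, horizon, and thresholds here are our own choices, and we make no claim about the particular simulation shown in [1].

### B. Example 2: Transit-compartment model

Let $k\ge2$. The drug reaches a target tissue ($i=1$) and a vulnerable organ ($i=2$) through chains of transit compartments [15]. Each chain also has an uncertain background supply:

$$\dot x^i_1=u+1+d_i-x^i_1,\quad \dot x^i_j=x^i_{j-1}-x^i_j\ \ (1<j<k),\quad \dot x^i_k=x^i_{k-1},\quad \dot z=x^1_k. \tag{8}$$

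All states start at zero, $r=z-\theta_{\rm ther}$, and $q=\theta_{\rm tox}-x^2_k$. Choose the thresholds so that, when $d=0$, the single dose $[0,T/2]$ makes both final margins zero.

This is the problem in Corollary 1(a). For all sufficiently small $\varepsilon>0$, the minimizer $s^*$ is unique, and with $\beta=1-1/\sqrt2$,

$$\lim_{N\to\infty}N(V-V_N)=\frac{\beta\varepsilon(1-\beta\varepsilon)}{2(1+\rho(s^*))}\left(\int_{s^*}^T\sqrt{|\rho'|\,b}\right)^2. \tag{9}$$

The functions $b$ and $\rho$ are given in the appendix. The shape of the uncertainty set matters. If the disc were enlarged to the square $[-\varepsilon,\varepsilon]^2$, the signal $(-\varepsilon,\varepsilon)$ would be worst for both objectives, and one dose would again be optimal.

## VI. CONCLUSIONS

For dynamics of the form (1), the adversarial RAA and RR values can always be approached by $N$ doses at rate $1/N$. In general they cannot be approached faster, however many compartments separate the dose from its effects and however weak the adversary is. Our results concern a single drug, and the exact constant is established only under the hypotheses of Theorem 2. Finding it for nonlinear kinetics remains open.

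## APPENDIX

All trajectories stay in one compact set and are uniformly Lipschitz. Subtract the integral equations for two trajectories, integrate the term containing $d-\tilde d$ by parts, and apply Grönwall's inequality. This gives

$$\|x^{u,d}-x^{\tilde u,\tilde d}\|_\infty\le K\max_\tau\Big|\int_0^\tau M(u-\tilde u)\Big|+K\max_\tau\Big|\int_0^\tau(d-\tilde d)\Big|. \tag{10}$$

The payoffs are Lipschitz in the trajectory, so they obey the same bound. As in the proof of [1, Theorem 1], a rule that switches when a continuous, causally determined quantity first reaches a given level is non-anticipative. We write $\mathbb U_\infty=\mathbb U$ and $V_\infty=V$.

**Lemma 1.** *If $N\le\infty$ and $\alpha:\mathbb D\to\mathbb U_N$ is non-anticipative, then $V_N\ge\inf_dJ(\alpha[d],d)$.*

*Proof.* Fix $\sigma\in\Sigma$ and $h>0$. Require $u=0$ on $[0,h)$ and $u(\tau)=\alpha[\sigma[u]](\tau-h)$ afterward. This determines $u\in\mathbb U_N$ by induction over intervals of length $h$. With $d=\sigma[u]$, the signal $u$ is a shift of $\alpha[d]$. By (10) and uniform continuity of $M$, we have $J(u,d)\ge J(\alpha[d],d)-o(1)$ uniformly as $h\to0$. ∎

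### Proof of Theorem 1

Let $\kappa=1,2,k$ in cases (i), (ii), (iii), respectively. By enlarging $K$, we may assume $N\ge\kappa$. Divide $[0,T]$ into $\lfloor N/\kappa\rfloor$ equal cells of length $h=O(1/N)$.

*Rounding.* We use the Markov moment argument [9]. Fix $\hat u\in\mathbb U$ and a cell $I$. The vectors $(\int_I\tau^jMu)_{j=0}^{\kappa}$, for $u\in\mathbb U$, form a compact convex set. Among those whose first $\kappa$ coordinates match $\hat u$, choose one with the largest last coordinate.

This is a boundary point, so its control maximizes $\int_IPMu$ for some nonzero polynomial $P$ of degree at most $\kappa$. The indicator of $\{P>0\}$ therefore has the same moments, and it has at most $\kappa$ doses in $I$.

Doing this in each cell gives $\bar u\in\mathbb U_N$, whose restriction to a cell depends only on $\hat u$ in that cell. Let $Z_j$ be the $j$-fold primitive of $M(\bar u-\hat u)$ from time $0$. For $j\le\kappa$, completed cells contribute nothing to $Z_j$, so $|Z_j|\le\|M\|_\infty h^j$.

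We claim that, for every $d$,

$$|J(\bar u,d)-J(\hat u,d)|\le K(h^\kappa+\varepsilon h). \tag{11}$$

In case (i), this follows from (10). In case (ii), let $\bar x,\hat x$ be the two trajectories and put $e=\bar x-\hat x-BZ_1$. Since $\bar x-\hat x=O(h)$,

$$\dot e=Df(\hat x)e+Df(\hat x)BZ_1+O(h^2+\varepsilon h).$$

Integration by parts shows that the primitive of the middle term is $O(h^2)$. Thus $e=O(h^2+\varepsilon h)$ by Grönwall's inequality, and the objectives do not see $BZ_1$. In case (iii),

$$\bar x(\tau)-\hat x(\tau)=\sum_{j=1}^kA^{j-1}BZ_j(\tau)+\int_0^\tau e^{A(\tau-s)}A^kBZ_k(s)\,ds.$$

The objectives do not see the terms with $j<k$, and the rest is $O(h^k)$. This proves (11).

*Delay.* Given $\sigma\in\Sigma$, define $\sigma'[\hat u]$ to be $0$ on $[0,h)$ and $\sigma[\bar u](\tau-h)$ afterward. The restriction of $\hat u$ to $[0,jh)$ determines $\sigma'[\hat u]$ on $[0,(j+1)h)$, so $\sigma'\in\Sigma$. The primitive of $\sigma[\bar u]-\sigma'[\hat u]$ has norm at most $\varepsilon h$. By (10) and (11),

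$$V\le\sup_{\hat u}J(\hat u,\sigma'[\hat u])\le\sup_{u\in\mathbb U_N}J(u,\sigma[u])+K(h^\kappa+\varepsilon h).$$

Take the infimum over $\sigma$. ∎

### The area of the lag

**Lemma 2.** *Let $b,w\ge0$ be continuous and let $u^*\in\mathbb U$. Put $m=bu^*(1-u^*)$ and $H=\int\sqrt{wm}$.*

*(i) Suppose that $\hat u_N\in\mathbb U$ converges to $u^*$ in $L^1$, that $u_N\in\mathbb U_N$, and that $Z_N\ge0$ is a primitive of $b(\hat u_N-u_N)$. Then $\liminf N\int wZ_N\ge H^2/2$.*

*(ii) Suppose that $u^*=1$ on $[0,s]$ and $m>0$ almost everywhere on $[s,T]$, where $s<T$. Given $\gamma>0$ and $\lambda\ge0$, there are a constant $K$ and non-anticipative maps $R_N:\mathbb U\to\mathbb U_N$ with two properties. First, $Z(\tau)=\int_0^\tau b(\hat u-R_N[\hat u])$ lies in $[0,K/N]$ for every $\hat u$. Second, if $\hat u_N\to u^*$ in $L^1$, the corresponding functions $Z_N$ satisfy*

$$\limsup N\Big(\int wZ_N+\lambda Z_N(T)\Big)\le H^2/2+\gamma.$$

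*Proof.* Write $\zeta_N=NZ_N$. Call each dose or pause a *phase*. The function $\zeta_N$ is monotone on every phase.

(i) For a constant $\eta>0$, let $\chi_N=(\eta-\zeta_N)_+$. Since $\zeta_N\ge0$, the integral of $\chi_N|Z_N'|$ over any phase is at most $\eta^2/(2N)$.

Pass to a subsequence realizing the lower limit. Place mass $1/N$ at the start of each dose. We may assume that these measures converge weakly to a measure $\nu$ of mass at most $1$. We may also assume that, for each rational $\eta$, the functions $u_N\chi_N$ and $(1-u_N)\chi_N$ have weak-* limits $\chi^+$ and $\chi^-$. Counting the doses and pauses that meet a closed interval $I$ gives

$$\int_I\chi^+b(1-u^*)\le\tfrac12\eta^2\nu(I),\qquad \int_I\chi^-bu^*\le\tfrac12\eta^2\nu(I).$$

Let $\nu'$ be the density of the absolutely continuous part of $\nu$. By Lebesgue differentiation, both integrands are at most $\eta^2\nu'/2$ almost everywhere. Multiply these bounds by $u^*$ and $1-u^*$, respectively, and add:

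$$m(\chi^++\chi^-)\le\eta^2\nu'/2.$$

On $\{m>0\}$, the weak-* limit of $\min\{\zeta_N,\eta\}=\eta-\chi_N$ is thus at least $(\eta-\eta^2\nu'/(2m))_+$. Use different rational values of $\eta$ on finitely many disjoint measurable sets, and then apply monotone convergence. This yields

$$\lim\int w\zeta_N\ \ge\int_{\{wm>0\}}w\,\sup_{\eta>0}\Big(\eta-\frac{\eta^2\nu'}{2m}\Big).$$

The choice $\eta=H\sqrt{m/w}$ bounds the right side below by $H^2-\tfrac12H^2\int\nu'\ge H^2/2$.

(ii) For $\delta>0$, put $H_\delta=\int\sqrt{(m+\delta)(w+\delta)}$ and $\eta_\delta=H_\delta\sqrt{(m+\delta)/(w+\delta)}$. Then $\int m/\eta_\delta<1$ and $\int w\eta_\delta\le H_\delta^2$, and $H_\delta\to H$ as $\delta\to0$.

Fix a small $\delta$. Replace $\eta_\delta$ by a small positive constant on $[0,s]\cup\{T\}$, and apply Lusin's theorem on $(s,T)$, preserving positive upper and lower bounds. We obtain a continuous $\eta>0$, constant on $[0,s]$, and a number $\kappa<1$ such that

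$$\int\frac m\eta<\kappa,\qquad \int_0^sw\eta+\frac12\int_s^Tw\eta+\lambda\eta(T)\le\frac{H^2}2+\gamma. \tag{12}$$

The rule $R_N$ starts a dose when $Z$ reaches $\eta(\tau)/N$ and ends it when $Z$ returns to $0$. After $\lfloor\kappa N\rfloor$ completed doses, it replaces $\eta$ by the constant $(1-\kappa)^{-1}\int b$. The total rise of $Z$ is at most $\int b$, so at most $(1-\kappa)N$ further doses occur. Hence $R_N$ maps into $\mathbb U_N$ and $0\le Z\le K/N$.

Now let $\hat u_N\to u^*$ and $u_N=R_N[\hat u_N]$. Since $Z_N\to0$ uniformly, $bu_N\to bu^*$ weak-*. No fixed interval $I\subset[s,T]$ can lie within one phase for infinitely many $N$, because $Z_N$ would change there by at least $\int_Im-o(1)$. Therefore the oscillation of $\eta$ over a phase tends to zero uniformly.

Each completed pause under the threshold $\eta$ contributes $(1+o(1))/N$ to $\int(1-u_N)b\hat u_N/\eta$. This integral tends to $\int m/\eta<\kappa$. So for large $N$ the threshold is never replaced, and $\zeta_N\le\eta+o(1)$ uniformly.

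On a completed phase, $\zeta_N$ moves monotonically between $0$ and $\eta+o(1)$. The integral of $(\zeta_N-\eta/2)|Z_N'|$ over that phase is therefore $o(1/N)$, uniformly. A partial phase contributes $O(1/N)$. Summing over the pauses, or over the doses, in any interval shows that

$$(1-u_N)\,b\,\hat u_N\,(\zeta_N-\eta/2)\quad\text{and}\quad u_N\,b\,(1-\hat u_N)(\zeta_N-\eta/2)$$

both tend to $0$ weak-*. Replace $\hat u_N$ by $u^*$, multiply by $1-u^*$ and $u^*$, respectively, and add. We get $m(\zeta_N-\eta/2)\to0$, so $\zeta_N\to\eta/2$ weak-* on $[s,T]$. The claim follows from (12). ∎

### Proof of Theorem 2

Put $w=-\rho'$ and $g_d=e_2\cdot d+\varepsilon|e_2|$, so that $0\le g_d<b$ on $[0,T)$. For two controls $\hat u,u$ and $Z(\tau)=\int_0^\tau b(\hat u-u)$, integration by parts gives

$$y_1(\hat u,d)-y_1(u,d)=\int wZ+\rho(T)Z(T). \tag{13}$$

Given $u$, let $\hat u$ be the initial dose with $\int b\hat u=\int bu$. It has the same $y_2$, and $Z\ge0$. This proves the statement about a known disturbance.

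Now fix a level $c<\min\{W_1,W_2\}$ and define the *slack*

$$S(\tau)=W_2-c+\int_0^\tau(g_d-bu).$$

Then $S(T)=y_2-c$. In the cumulative RAA setting, $S+c$ is the avoid value along the trajectory.

*The greedy regimen.* Let $S^1$ be the slack for $u\equiv1$, which is strictly decreasing. Let $\hat u^{c,d}$ equal $1$ until the zero $s(c,d)$ of $S^1$, if there is one, and equal $g_d/b$ afterward. This rule is non-anticipative and ensures $y_2\ge c$. Write $F(c,d)=y_1(\hat u^{c,d},d)$.

If $u$ keeps $S\ge0$, then its lag $Z$ behind $\hat u^{c,d}$ is nonnegative. Indeed, $\hat u^{c,d}=1$ before $s(c,d)$, and $Z=S$ afterward.

Next define

$$L(s,c,d)=r_0+\int_0^sa+\int_s^T\rho g_d+\int e_1\cdot d+\rho(s)S^1(s).$$

Then $\partial_sL=\rho'(s)S^1(s)$. Hence $F(c,d)\le L(s,c,d)$ for all $s$. If $S^1$ has a zero, that zero is the unique minimizer of $L$, and equality holds there. If $\hat u^{c,d}\equiv1$, then $F(c,d)\ge W_1$. Expanding (4) gives

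$$L(s,c,d)-c=(1+\rho(s))(\Lambda(s)-c)+\int\big(v_s\cdot d+\varepsilon|v_s|\big). \tag{14}$$

The last integrand is nonnegative. It vanishes for $d_s=-\varepsilon v_s/|v_s|$, where we read $0/0$ as $0$.

*The threat.* Given $d$, let the adversary play $d$ until $S$ first vanishes, and $-\varepsilon e_2/|e_2|$ afterward. After a switch $S$ cannot rise, so $J\le c$. Consequently, if $V_N>c$ with $N\le\infty$, some $u\in\mathbb U_N$ keeps $S>0$ against $d$ and has $y_1(u,d)>c$. By (13), its lag satisfies

$$Z\ge0,\qquad \int wZ<F(c,d)-c. \tag{15}$$

*Part (a).* Clearly $V\le\min\{W_1,W_2\}$. If $c\le\min\Lambda$, then (14) and the facts about $L$ give $F(c,d)\ge c$ for every $d$. Lemma 1 then gives $V\ge c$. Conversely, if $c<V$, then (14) and (15) with $d=d_s$ give $\Lambda(s)>c$ for every $s$. The formula for $V$ follows.

*Part (b), ($\ge$).* Let $d^*=d_{s^*}$. By (14), $s^*$ minimizes $L(\cdot,V,d^*)$, with minimum $V<W_1$. Thus $\hat u^{V,d^*}\not\equiv1$ and $s^*=s(V,d^*)\in(0,T)$. After time $s^*$, this control equals (5), which lies in $(0,1)$ almost everywhere. Redefine $u^*$ to be $1$ before $s^*$, so that $u^*=\hat u^{V,d^*}$.

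For any $\ell>V-V_N$, apply (14) and (15) with $c=V-\ell$. We obtain $u\in\mathbb U_N$ whose lag behind $\hat u^{V-\ell,d^*}$ satisfies

$$Z\ge0,\qquad \int wZ<(1+\rho(s^*))\,\ell. \tag{16}$$

Take $\ell=V-V_N+N^{-2}$, which tends to zero by Theorem 1. Then $\hat u^{V-\ell,d^*}\to u^*$ in $L^1$, and Lemma 2(i) gives (6).

*Part (b), ($\le$).* Assume that $s^*$ is unique. Fix $\gamma>0$, take $R_N$ from Lemma 2(ii) with $\lambda=\rho(T)$, and set

$$\ell_N=\frac{H^2/2+2\gamma}{(1+\rho(s^*))N},\qquad c_N=V-\ell_N.$$

The non-anticipative rule $d\mapsto R_N[\hat u^{c_N,d}]$ ensures $y_2\ge c_N$, since its lag is nonnegative. By Lemma 1, it suffices to show that it also ensures $y_1\ge c_N$ for all large $N$.

Suppose it fails against $d_N$ along a subsequence. Let $\Gamma_N=\int wZ_N+\rho(T)Z_N(T)$, which is $O(1/N)$. By (13), $F(c_N,d_N)<c_N+\Gamma_N$, and this is eventually below $W_1$. So $s_N=s(c_N,d_N)$ exists, and (14) gives

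$$(1+\rho(s_N))\big(\Lambda(s_N)-V+\ell_N\big)+\int\big(v_{s_N}\cdot d_N+\varepsilon|v_{s_N}|\big)<\Gamma_N. \tag{17}$$

Both terms are nonnegative. It follows that $s_N\to s^*$, and then that $\int(v_{s^*}\cdot d_N+\varepsilon|v_{s^*}|)\to0$. For $|d|\le\varepsilon$,

$$v_{s^*}\cdot d+\varepsilon|v_{s^*}|\ge\frac{|v_{s^*}|}{2\varepsilon}\,|d-d^*|^2,$$

and $v_{s^*}\ne0$ almost everywhere. Hence $d_N\to d^*$ in measure, and $\hat u^{c_N,d_N}\to u^*$ in $L^1$. Lemma 2(ii) now gives $\limsup N\Gamma_N\le H^2/2+\gamma$. But (17) gives $\liminf N\Gamma_N\ge H^2/2+2\gamma$, a contradiction. Letting $\gamma\to0$ completes the proof. ∎

### Proof of Corollary 1 and of (9)

(a) All states in (8) are nonnegative, so the objectives are cumulative. Let $G$ be the distribution function of a sum of $k-1$ independent unit exponentials. Then (3) holds with

$$b(\tau)=G(T-\tau),\quad a(\tau)=\int_0^{T-\tau}G,\quad e_1=(a,0),\quad e_2=(0,-b),$$

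and with $r_0=-\int_0^{T/2}a$ and $q_0=\int_0^{T/2}b$.

The function $G$ is log-concave, being the primitive of a log-concave density. Thus $G'/G$ is nonincreasing, and it is unbounded near $0$. It follows that $G'(t)\int_0^tG<G(t)^2$ for $t>0$, so $\rho=a/b$ has $\rho'<0$ on $[0,T)$. Also, $\rho$ extends analytically to $T$. Assumption 3 therefore holds for $\varepsilon<1/2$, and $V_1=V$ at $\varepsilon=0$. Since $e_1+\rho e_2=a\,(1,-1)$, we have $\vartheta=\pi/4$ and $u^*=\beta\varepsilon$.

At $\varepsilon=0$, we have $W_1,W_2>0$ and

$$(1+\rho(s))\Lambda(s)=\int_{T/2}^s(\rho(\tau)-\rho(s))\,b(\tau)\,d\tau.$$

So $\Lambda$ has its unique minimum, $0$, at $T/2$, and $\Lambda''(T/2)>0$. Moreover, $\Lambda$ is affine in $\varepsilon$, with coefficients that are continuous on $[0,T]$ and $C^2$ on $(0,T)$. Hence, for small $\varepsilon$, the minimizer $s^*$ is unique, $s^*<0.55T$, and $\min\Lambda<\min\{W_1,W_2\}$. Theorem 2 gives (9).

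For the uniform bound, let $\ell>V-V_N$ and $\ell_0=\frac12\int_{0.55T}^{0.6T}b$. If $\ell\le\ell_0$, then $\hat u^{V-\ell,d^*}=\beta\varepsilon$ on $I=[0.6T,0.9T]$, where $b$ and $w$ have positive lower bounds. On each of the at most $2N+1$ phases in $I$, the lag in (16) is nonnegative and monotone, with $|Z'|\ge c_1\varepsilon$ for a constant $c_1>0$. By Cauchy–Schwarz,

$$\int_IZ\ge\frac{c_1\varepsilon|I|^2}{2(2N+1)}.$$

Now (16) gives $\ell\ge c_0\varepsilon/N$. The same bound is immediate when $\ell>\ell_0$.

(b) Take the chain of integrators $\xi^{(k)}=u-\frac12$ starting from rest, with $E=0$, $r=0$, and $q=-|\xi|$. Then $V=0$. Any $u\in\mathbb U_N$ is constant on an interval of length $T/(2N+1)$. There $\xi$ is a polynomial with leading coefficient $\pm1/(2\,k!)$. Chebyshev's extremal bound gives $\max|\xi|\ge(T/(8N+4))^k/k!$. ∎

### Proof of Theorem 3

The upper bound is Theorem 1(ii). Changing $c$ adds a constant to $J$, so we take $c=0$.

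Put $X=0.6(1+\varepsilon)$ and $\lambda=0.011$. On $[0,3]$, every trajectory satisfies

$$1.6\le x_1\le4.5,\qquad 0\le x_2\le0.2(1+\varepsilon)\tau\le X.$$

Also, $\mu_1\phi_1'\le\lambda$ on $[1.6,\infty)$.

*Step 1: The safety barrier.* Let $\delta$ be the least possible ratio $\mu_2/\mu_1$, so $1/3\le\delta\le1/(1+\varepsilon)$. It is attained only at

$$\mu^\circ=(1,1)+\varepsilon(\delta,-1)/\sqrt{1+\delta^2}.$$

Let $x_2=\psi(x_1)$ be the undosed trajectory from $(3,0)$ under $\mu^\circ$. Thus $\psi'=-1+\delta\phi_2(\psi)/\phi_1$ on $(0,3]$. Set $\psi(\xi)=3-\xi$ for $\xi>3$.

On $[1.6,3]$ we have $\phi_1>0.188$ and $0\le\psi\le1.4$, so $-1\le\psi'<0$. Where also $\psi\le X$, we have $\delta\phi_2(\psi)\le0.06$, so $\psi'\le-2/3$. It follows that $\psi(1.6)>X$. The inverse $\Psi$ of $\psi|_{[1.6,\infty)}$ satisfies $-3/2\le\Psi'\le-1$ on $(-\infty,X]$.

If $\xi\le0.01$ and $\psi(\xi)\ge0.6$, then $\psi'(\xi)>0$. Hence $\psi$ attains its maximum at some $\xi_0\in[0.01,1.6]$. Define $\theta=\psi(\xi_0)$, which exceeds $X$.

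Along any trajectory, the excess $\omega=x_2-\psi(x_1)$ obeys

$$\dot\omega=-\psi'(x_1)Mu+\delta\mu_1\phi_2(\psi(x_1)_+)-\mu_2\phi_2(x_2). \tag{18}$$

This has two consequences.

- **Safety.** After time $3$, we have $\dot\omega\le0$ whenever $\omega>0$. So $\omega(3)\le0$ implies $x_2\le\theta$ for all later times.
- **Threat.** Suppose $\omega=\gamma>0$ at some time in $[0,3]$, and the adversary then plays $\mu^\circ$. Whatever the control, $\dot\omega\ge-\omega/10$. Since $\int_{0.01}^{4.5}d\xi/\phi_1(\xi)<26$, the state $x_1$ reaches $\xi_0$ before time $30$. At that moment, $x_2\ge\theta+e^{-3}\gamma$.

*Step 2: The greedy regimen.* Given $\mu$, dose as fast as possible on $[0,3]$ subject to $x_1\le\Psi(x_2)$. Precisely, couple the equation for $\hat x_2$ with the Skorokhod reflection $\hat x_1=Y-P$, where

$$Y(\tau)=2.5+\int_0^\tau\big(M-\mu_1\phi_1(\hat x_1)\big),\qquad P(\tau)=\max_{s\le\tau}\big(Y(s)-\Psi(\hat x_2(s))\big)_+.$$

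The running maximum is Lipschitz in the uniform norm, so Picard iteration gives a unique local solution, non-anticipative in $\mu$. Define $\hat u$ by $M\hat u=M-P'$. Then $\hat u\le1$, with equality off the barrier $\{\omega=0\}$. Almost everywhere on the barrier, (18) gives

$$M\hat u=(\mu_2-\delta\mu_1)\,\phi_2(\hat x_2)/|\psi'(\hat x_1)|\ \ge0. \tag{19}$$

So $\hat u$ is admissible, and the solution extends to $[0,3]$. By Arzelà–Ascoli and uniqueness, $\hat x$ depends continuously on $\mu$, from the weak-* topology to the uniform topology.

The gap $\Psi(\hat x_2)-\hat x_1$ starts at $1/2$. On $[0,1]$, its derivative is

$$-\hat u+(1+\Psi')\mu_1\phi_1-\Psi'\mu_2\phi_2\ \le\ -\hat u+0.07.$$

Hence, for every $\mu$, the greedy trajectory is on the barrier throughout $[0.6,1]$, and $\hat u\le0.07$ there.

After time $3$, the adversary minimizes exposure by playing $\mu=(1+\varepsilon,1)$. Let $R(\xi)$ be the resulting exposure on $[3,T]$ when $x_1(3)=\xi$. Differentiating the scalar flow gives

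$$0\le R'(\xi)=\frac{\xi-x_1(T)}{(1+\varepsilon)\phi_1(\xi)}\le23\qquad(1.6\le\xi\le4.5).$$

Put $Q(u,\mu)=\int_0^3x_1+R(x_1(3))$. Define $\Theta$ as the minimum over $\mu$ of $Q$ under greedy dosing. By weak-* compactness, it is attained at some $\mu^*$. Step 1 and Lemma 1 give $V\ge0$. If $\varepsilon=0$, the undosed trajectory follows the barrier, so the greedy regimen is a single dose and $V_1\ge0$.

*Step 3: The cost of deviating.* From now on, $\hat u$ and $\hat x$ are the greedy response to $\mu^*$. Let $u$ be any control whose trajectory under $\mu^*$ has $\omega\le\gamma$ on $[0,3]$, where $\gamma>0$. Put $\Delta=\hat x_1-x_1$ and $I=\int_0^3|\Delta|$. Since $\phi_2$ is increasing,

$$|\hat x_2(s)-x_2(s)|\le\lambda\int_0^s|\Delta|.$$

Fix $\tau\le3$. Let $s$ be the last time up to $\tau$ at which $\hat x$ is on the barrier, or $0$ if there is none. Since $x_1\le\Psi(x_2-\gamma)$, we have $\Delta(s)\ge-\frac32\big(\lambda\int_0^s|\Delta|+\gamma\big)$. On $(s,\tau)$ we have $\hat u=1$, so $\Delta'\ge-\lambda|\Delta|$. Thus $\Delta\ge-\kappa$ on $[0,3]$, where $\kappa=\frac32(\lambda I+\gamma)$. It follows that

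$$\Theta-Q(u,\mu^*)\ge(I-6\kappa)-23\kappa\ge I/2-44\gamma. \tag{20}$$

Given $\ell>0$, set $\gamma=e^3\ell$. Let the adversary play $\mu^*$ on $[0,3]$ and $(1+\varepsilon,1)$ afterward, but switch permanently to $\mu^\circ$ if $\omega$ reaches $\gamma$ during $[0,3]$. A switch gives $J\le-\ell$. Without a switch, (20) gives $J\le44\gamma-I/2$. Letting $\ell\to0$ proves $V=0$.

Now take $\ell=\ell_N=V-V_N+N^{-2}$. Some $u_N\in\mathbb U_N$ obtains $J>-\ell_N$ against this strategy. It triggers no switch, and so $I=O(\ell_N)$. Define

$$Z_N(\tau)=\kappa+\lambda I+\int_0^\tau M(\hat u-u_N).$$

The integral differs from $\Delta(\tau)$ by at most $\lambda I$. Hence $Z_N\ge0$ and $\int_0^3Z_N=O(\ell_N)$. Apply Lemma 2(i) on $[0,3]$ with $b=M$ and $w=1$. It gives $\liminf N\ell_N>0$, provided that $0<\hat u<1$ on a subset of $[0,1]$ of positive measure.

*Step 4: The optimal adversary does not always play its threat.* Let $\varepsilon>0$. By (19) and the bound $\hat u\le0.07$, it remains to exclude the case $\mu^*=\mu^\circ$ almost everywhere on $[0.6,1]$.

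On that interval, every greedy trajectory obeys

$$\dot x_2=\mu\cdot v(x_2),\qquad v(x_2)=\big(\phi_1(\Psi(x_2)),\,-\phi_2(x_2)\big).$$

Since $\phi_1>\delta\phi_2$ here, $v$ is not parallel to the normal $(\delta,-1)$ of the disc at $\mu^\circ$. The velocity produced by $\mu^\circ$ is therefore interior to the interval of attainable velocities.

If $\mu^*=\mu^\circ$ there, the adversary can thus realize $\hat x_2$ plus a small, smooth, nonzero, nonnegative bump supported in $(0.6,1)$. This lowers $x_1=\Psi(x_2)$ on an interval and leaves $(x_1,x_2)$ unchanged from time $1$ onward. It strictly lowers $Q$, contradicting the choice of $\mu^*$.

Hence $\liminf N(V-V_N)>0$. Since $V-V_N$ is nonincreasing in $N$, the bound $c_0/N$ holds for all $N\ge1$. ∎
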